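# Contract-Based Decomposition under Arbitrary Partitions: Exact Conditions for Causal Implementations and the Structure of Admissible Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when local assume-guarantee contracts imply a conjunction of local temporal logic specifications for every partition of a network into connected coalitions. Kanno, Hoshino, and Hatanaka characterized this property in a model that ignores causality. We give a necessary and sufficient condition for the class of all causal implementations with prescribed delays, on a finite or infinite discrete horizon. Their theorem is the one-step case. When the guarantees imply the assumptions, and the assumptions about each undelayed agent are compatible, the condition becomes graph-theoretic: no cycle may pass in the same direction through two edges that are critical at the same time. We classify all edge sets with this property, recognize them in almost linear time, and find one of maximum weight in polynomial time. If coalitions have at most $k$ agents, the corresponding recognition problem takes linear time for $k\le2$ and is coNP-complete for every fixed $k\ge3$.

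## I. INTRODUCTION

Controller synthesis from temporal logics such as STL [1] scales poorly with the size of a network. Assume-guarantee contracts [2] let groups of agents, called coalitions, solve smaller problems separately. Since the best grouping may change, one wants contracts that imply the global specification under every partition.

Kanno et al. [3] characterized such contracts. For one partition, the guarantees must imply the assumptions, and the nontrivial assumptions must form an acyclic graph on the coalitions. For all partitions, no two disjoint coalitions may make nontrivial assumptions about each other. This requirement is severe: a directed ring admits only one nontrivial assumption. Its necessity rests on a model without time, in which a coalition may fail now because a neighbor will fail later. Moreover, the admissible patterns of assumptions are determined explicitly in [3] only for the ring.

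Time is a classical means of resolving circularity. Abadi and Lamport [4], [5] compose specifications with safety assumptions by induction, and McMillan [6] combines such an induction with an acyclic order within each time step. For control systems, Saoud et al. [7] and Liu et al. [8] use strengthened forms of contract satisfaction, and Sharf et al. [9] exclude algebraic loops. These rules give sufficient conditions for a fixed decomposition. Completeness results such as [10] allow auxiliary assertions to be chosen, whereas here the contracts are given.

In this paper, we extend the characterization of [3] to causal implementations and solve the graph problem behind it. As in [3], each formula concerns one agent, and each assumption concerns one neighbor.

First, we characterize correctness over all causal implementations, for one partition (Theorem 1) and for every partition (Theorem 2). A cycle of assumptions is harmful exactly when all of its violations can occur at a common time, possibly infinity. Under a covering and a compatibility hypothesis (Assumption 1), the condition reduces to a property of one edge set per time.

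Next, we classify the edge sets with this property in every network (Theorem 3). The classification gives an almost linear test and a polynomial algorithm for a set of maximum weight (Theorem 4). The same property appears in network flow theory, where such edges are called pairwise *parallel* or *substitutes* [11], [12]. The case of two edges is settled by the two paths theorem [16], [17], and we treat sets of any size.

Finally, we determine the complexity of the test for every fixed bound on the coalition size (Theorem 5).

## II. PRELIMINARIES

### A. Agents, Coalitions, and Partitions

The agents $\mathcal I=\{1,\dots,N\}$ are coupled through a loopless directed graph $G=(\mathcal I,E)$, whose underlying simple graph is $H$. Let $\mathcal N_i:=\{j\mid (j,i)\in E\}$. A *coalition* is a nonempty set $C$ that induces a connected subgraph of $H$, and $\mathcal N_C:=\bigcup_{i\in C}\mathcal N_i\setminus C$. A *partition* divides $\mathcal I$ into coalitions.

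The time set $\mathbb T$ is $\{0,\dots,T\}$ or $\{0,1,\dots\}$. Agent $i$ has a set $\mathbb M_i$ of behaviors $w_i=(w_i[t])_{t\in\mathbb T}$, with values in arbitrary sets. For $J\subseteq\mathcal I$, write $w_J:=(w_i)_{i\in J}$ and $\mathbb M_J:=\prod_{i\in J}\mathbb M_i$.

### B. Assume-Guarantee Contracts

We use the contracts of [3]. The local formula of agent $i$ is identified with a nonempty set $S_i\subseteq\mathbb M_i$, and $S_J:=\prod_{i\in J}S_i$. For each $(j,i)\in E$, agent $i$ holds an assumption $W_j^i\subseteq\mathbb M_j$, which is *nontrivial* if $W_j^i\ne\mathbb M_j$. A coalition $C$ guarantees $S_C$ and assumes
$$W^C:=\prod_{j\in\mathcal N_C}W_j^C,\qquad W_j^C:=\bigcap\{W_j^i\mid i\in C,\ j\in\mathcal N_i\}.$$

For nonempty $X\subseteq\mathbb M_j$, define the *exit time* $\tau_X(w_j)$ as follows. It is $\top$ if $w_j\in X$. Otherwise it is the least $t\in\mathbb T$ such that no element of $X$ agrees with $w_j$ up to and including time $t$, and it is $\infty$ if there is no such $t$. The value $\infty$ occurs only on the infinite horizon. Put $\tau_\emptyset:=-\infty$.

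We order these values by $-\infty<0<1<\dots<\infty<\top$. Adding an integer leaves $\pm\infty$ and $\top$ unchanged, and agreement up to a negative time is vacuous. For every integer $t\le\sup\mathbb T$,
$$\tau_X(w_j)>t\iff\text{some element of $X$ agrees with $w_j$ up to $t$}.\tag{1}$$
Also, $X\subseteq Y$ implies $\tau_X\le\tau_Y$.

### C. Graph Connectivity

Auxiliary graphs may have parallel edges, two of which form a cycle. A connected loopless graph is *biconnected* if it has at least two edges and any two edges lie on a cycle. Each cycle of $H$ lies in one block, and each block with at least two edges is biconnected.

If $K_1$ and $K_2$ share only an edge $e$ and its ends, their *2-sum* is $(K_1\cup K_2)-e$. A 2-sum of biconnected graphs is biconnected. We use three known results.

**(G1)** [13], [14]. Every simple biconnected graph is obtained by 2-sums from a tree of *pieces*. Each piece is a cycle, a bond (at least three parallel edges on two vertices), or a simple 3-connected graph. Each link of the tree corresponds to its own *virtual* edge, shared by the two pieces it joins. The tree has linear total size and can be computed in linear time.

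**(G2)** [15, Problem 6.67]. In a 3-connected graph, three pairwise disjoint edges lie on a cycle unless their removal disconnects the graph.

**(G3)** [16], [17]. For distinct vertices $a,b,c,d$, vertex-disjoint $a$–$c$ and $b$–$d$ paths fail to exist exactly when $(a,b,c,d)$ is *flat*, in the following sense. There are pairwise disjoint and mutually nonadjacent vertex sets (possibly none) that avoid $a,b,c,d$ and have at most three neighbors each. After each set is deleted and its neighbors are made pairwise adjacent, the graph embeds in a disc with $a,b,c,d$ on the boundary in this order. In a connected graph with $m$ edges, flatness is decidable in time $O(m\alpha(m))$, where $\alpha$ is the inverse Ackermann function [18].

## III. PROBLEM FORMULATION

Each agent $j$ has an integer delay $\delta_j\ge0$ before its behavior can affect another coalition. For $v,v'\in\mathbb M_{\mathcal N_C}$, write $v\sim_tv'$ if $v_j$ and $v'_j$ agree up to $t-\delta_j$ for every $j\in\mathcal N_C$.

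**Definition 1 (Implementation).** An *implementation* of $C$ is a map $f_C:\mathbb M_{\mathcal N_C}\to\mathbb M_C$ that meets the contract, $f_C(W^C)\subseteq S_C$, and is causal: $f_C(v)$ and $f_C(v')$ agree up to $t$ whenever $v\sim_tv'$.

**Definition 2 (Correct decomposition).** The decomposition is *correct* for a partition $P$ if, for every choice of implementations, every $w\in\mathbb M_{\mathcal I}$ with $w_C=f_C(w_{\mathcal N_C})$ for all $C\in P$ belongs to $S_{\mathcal I}$.

Correctness thus refers to no particular plant, and it does not assert that the loop equations have a solution.

We call the case $T=0$, $\delta_j\equiv0$ the *static model*. When a whole trajectory is regarded as a single value, this is the model of [3], as Lemma 1 will confirm.

**Problem 1.** Characterize correctness for a given partition and for every partition.

**Problem 2.** Describe, recognize, and optimize the patterns of assumptions that are correct for every partition, and determine the effect of bounding the coalition size.

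Section IV solves Problem 1. Sections V and VI treat Problem 2 under Assumption 1 below.

## IV. DECOMPOSITION INTO LOCAL SPECIFICATIONS

The time at which agent $i$ fails and the time at which neighbor $j$ releases $C$ from its contract are
$$\theta_i(w_i):=\tau_{S_i}(w_i),\qquad \sigma_j^C(w_j):=\tau_{W_j^C}(w_j)+\delta_j.$$
Let $\theta_C(w):=\min_{i\in C}\theta_i(w_i)$ and $\sigma_C(w):=\min_{j\in\mathcal N_C}\sigma_j^C(w_j)$, with $\min\emptyset:=\top$. The next lemma computes, for these contracts, the analogue of the *realizable part* of a specification in [4].

**Lemma 1.** Given $w$, a coalition $C$ has an implementation with $f_C(w_{\mathcal N_C})=w_C$ if and only if $\sigma_C(w)\le\theta_C(w)$.

*Proof.* Write $v=w_{\mathcal N_C}$, $\sigma=\sigma_C(w)$, and $\theta=\theta_C(w)$. Since $W^C$ is a product, (1) gives, for $t\in\mathbb T$,
$$\sigma>t\iff v'\sim_tv\ \text{ for some }v'\in W^C.\tag{2}$$

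Suppose the implementation exists. If $\theta=\top$, there is nothing to prove. If $\theta=\infty$, then $w_C\notin S_C$, so $v\notin W^C$ and $\sigma\le\infty$. If $\theta$ is finite and $\sigma>\theta$, take $v'$ from (2) with $t=\theta$. Then $f_C(v')\in S_C$ agrees with $w_C$ up to $\theta$, contradicting (1).

Conversely, let $\sigma\le\theta$. If $\theta=\top$, use the constant map $w_C$. Otherwise, for each $d\in\mathbb T$ with $d\le\theta$, choose by (1) an element $s^d\in S_C$ that agrees with $w_C$ up to $d-1$. Let $d(v')$ be the least $t\in\mathbb T$ with $v'\not\sim_tv$, or $\top$ if there is none. Set
$$f_C(v'):=\begin{cases}s^{d(v')},&d(v')\le\theta,\\ w_C,&d(v')>\theta.\end{cases}$$
Then $f_C(v)=w_C$.

If $v'\sim_tv''$, then either $d(v')=d(v'')\le t$ and the outputs coincide, or both values exceed $t$ and both outputs agree with $w_C$ up to $t$. Hence $f_C$ is causal.

It remains to show that $d(v')>\theta$ implies $v'\notin W^C$. For finite $\theta$, this follows from $v'\sim_\theta v$ and (2). For $\theta=\infty$, we have $v'=v$, and $v\notin W^C$ because $\sigma\le\infty$. ∎

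In the static model, $\sigma_C(w)\le\theta_C(w)$ says that $w_C\in S_C$ or $w_{\mathcal N_C}\notin W^C$. Definition 2 then coincides with correctness in [3, Lemma 1].

For disjoint coalitions $C,D$ and $t\in\mathbb T\cup\{\infty\}$, write $D\to_tC$ if some $j\in D\cap\mathcal N_C$ and $w_j\in\mathbb M_j$ satisfy
$$\sigma_j^C(w_j)\le t=\theta_j(w_j).\tag{3}$$
Let $\Gamma_P^t$ be the directed graph of this relation on $P$.

**Theorem 1.** The decomposition is correct for $P$ if and only if every $\Gamma_P^t$, $t\in\mathbb T\cup\{\infty\}$, is acyclic and every $C\in P$ satisfies
$$\theta_i(w_i)<\sigma_j^C(s_j)\quad\text{for all } i\in C,\ w_i\in\mathbb M_i\setminus S_i,\ j\in\mathcal N_C,\ s_j\in S_j.\tag{4}$$

*Proof.* Implementations are chosen independently for different coalitions. By Lemma 1, correctness therefore fails exactly when there is a *counterexample*: a behavior $w\notin S_{\mathcal I}$ with $\sigma_C(w)\le\theta_C(w)$ for all $C\in P$.

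Suppose (4) fails. Give agents $i$ and $j$ the offending behaviors, and give every other agent $l$ a behavior in $S_l$. Then $\sigma_C\le\theta_C$, and $\theta_D=\top$ for $D\ne C$. This is a counterexample.

Suppose $\Gamma_P^t$ has a cycle. Choose a witness of (3) for each of its edges. The witnesses belong to distinct coalitions, so we can assign these behaviors simultaneously and give every other agent $l$ a behavior in $S_l$. Coalitions on the cycle have $\sigma_C\le t=\theta_C$, and the others have $\theta_C=\top$. This is again a counterexample.

Conversely, assume (4) and let $w$ be a counterexample. Put $t:=\min_{C\in P}\theta_C(w)\le\infty$, and let $Q$ be the set of coalitions attaining this minimum. Each $C\in Q$ has a neighbor $j$ with $\sigma_j^C(w_j)\le t$.

Suppose $\theta_j(w_j)>t$. If $t=\infty$, set $s_j:=w_j\in S_j$. If $t$ is finite, choose $s_j\in S_j$ agreeing with $w_j$ up to $t$. In both cases $\sigma_j^C(s_j)\le t$, in the second by (1) at time $t-\delta_j$. Since a member of $C$ fails at $t$, this contradicts (4).

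Thus $\theta_j(w_j)=t$, so the coalition $D$ containing $j$ lies in $Q$ and $D\to_tC$. Every element of the nonempty finite set $Q$ has a predecessor in $Q$, and $\Gamma_P^t$ has a cycle. ∎

In the static model with $S_i\ne\mathbb M_i$, condition (4) reads $S_j\subseteq W_j^C$, and we recover [3, Theorem 1].

To state the condition for all partitions in terms of single edges, we use the following hypothesis.

**Assumption 1.**

- **(A1)** $S_j\subseteq W_j^i$ for all $(j,i)\in E$.
- **(A2)** If $\delta_j=0$ and $j\in\mathcal N_C$, then $\tau_{W_j^C}=\min\{\tau_{W_j^i}\mid i\in C,\ j\in\mathcal N_i\}$.

(A1) is the hypothesis of [3, Theorem 2]. (A2) holds automatically in the static model, when all delays are positive, and when the assumptions about each agent are nested. The set of edges *critical at time $t$* is
$$F_t:=\{(j,i)\in E\mid \sigma_j^{\{i\}}(w_j)\le t=\theta_j(w_j)\text{ for some }w_j\in\mathbb M_j\}.$$
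Membership of $(j,i)$ depends only on $\mathbb M_j$, $S_j$, $W_j^i$, and $\delta_j$.

**Definition 3 (Free set).** An *arc* of an undirected graph is an edge with a direction. A set of arcs is *free* if it contains no edge in both directions, and no cycle, traversed in either sense, passes forward through two of its arcs. Elements of $E$ are regarded as arcs of $H$.

**Theorem 2.**

(i) The decomposition is correct for every partition if and only if every coalition satisfies (4) and there are no disjoint coalitions $C,D$ and $t\in\mathbb T\cup\{\infty\}$ with $C\to_tD$ and $D\to_tC$.

(ii) Under Assumption 1, this holds if and only if $F_t$ is free for every $t\in\mathbb T\cup\{\infty\}$.

*Proof.* (i) One coalition, or two disjoint ones, can be completed to a partition by singletons. Necessity follows from Theorem 1.

For sufficiency we use the merging argument of [3]. Given a cycle $C_1\to_t\cdots\to_tC_m\to_tC_1$, the set $D:=C_2\cup\dots\cup C_m$ is a coalition, and $D\to_tC_1$. The witness $j$ of $C_1\to_tC_2$ also gives $C_1\to_tD$, since $W_j^D\subseteq W_j^{C_2}$.

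(ii) By (A1), the right side of (4) is $\top$, so (4) holds. We claim that
$$D\to_tC\iff F_t\text{ contains an edge from $D$ to $C$}.\tag{5}$$
The implication from right to left follows from $W_j^C\subseteq W_j^i$.

For the other implication, let $w_j$ satisfy (3). If $t=\infty$, then $w_j\notin W_j^i$ for some $i\in C$, and $(j,i)\in F_\infty$. If $t$ is finite, (A1) gives $t\le\tau_{W_j^C}(w_j)\le t-\delta_j$. Hence $\delta_j=0$, and (A2) supplies $i\in C$ with $(j,i)\in F_t$.

Suppose $F_t$ has an edge in each direction between disjoint coalitions. Either these two edges are opposite, or joining their ends inside the coalitions gives a cycle that passes forward through both. So $F_t$ is not free.

Conversely, two opposite edges join two singletons in both directions. Deleting two forward arcs from a cycle leaves two disjoint paths, which are coalitions joined in both directions. ∎

In the static model under (A1), $F_0$ is the set of nontrivial assumptions, and Theorem 2 reduces to [3, Theorem 2]. With delays, fewer edges are critical. Let $\overline{S_j}:=\{w_j\mid\theta_j(w_j)\ge\infty\}$ be the set of behaviors all of whose prefixes extend into $S_j$.

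**Corollary 1.** Let (A1) hold and let all delays be positive. The decomposition is correct for every partition if and only if $\{(j,i)\in E\mid\overline{S_j}\not\subseteq W_j^i\}$ is free. On a finite horizon, it is always correct for every partition.

*Proof.* The proof of (5) shows that $F_t=\emptyset$ for finite $t$. By (A1), the stated set is $F_\infty$. On a finite horizon, $\overline{S_j}=S_j$. ∎

The finite-horizon statement is a form of the composition principle of [4]. The first statement determines exactly how far one can go beyond safety assumptions.

Without (A2), no efficient criterion exists unless P = NP.

**Proposition 1.** Deciding correctness for every partition is coNP-hard, even with (A1), $T=1$, zero delays, and explicitly listed finite sets $\mathbb M_i$.

*Proof.* Given a graph $K$ and disjoint vertex sets $\{a,b\}$ and $Z\neq\emptyset$, it is NP-complete to decide whether these sets lie in two disjoint connected subgraphs [19].

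Direct $K$ arbitrarily and fix $z_0\in Z$. Add an agent $j$ and the edges $(a,j)$, $(z_0,b)$, and $(j,z)$ for $z\in Z$. Let every $S_i$ be $\{(0,0)\}$, and put
$$\mathbb M_j=S_j\cup\{(1,z)\mid z\in Z\},\qquad \mathbb M_i=S_i\cup\{(1,0)\}\quad(i\ne j).$$
The only nontrivial assumptions are $W_{z_0}^b=S_{z_0}$ and $W_j^z=\mathbb M_j\setminus\{(1,z)\}$.

All failures occur at time $0$. We have $D\to_0C$ exactly when $z_0\in D$ and $b\in C$, or when $j\in D$ and $Z\subseteq C$. By Theorem 2(i), correctness fails exactly when there are disjoint coalitions $C\supseteq Z$ and $D\supseteq\{j,b\}$.

The only possible neighbor of $j$ within such a $D$ is $a$, and the edge $z_0b$ lies inside neither coalition. The pairs $C$, $D\setminus\{j\}$ are therefore exactly the solutions of the instance. ∎

## V. DESIGN OF THE ASSUMPTIONS

We now classify the free sets. Subsets of free sets are free. For a free set $F$, Definition 3 also gives two facts:

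- **(F1)** No cycle contains three edges of $F$.
- **(F2)** A cycle containing two edges of $F$ passes through one forward and the other backward.

**Definition 4 (Basic set).** A set $F$ of arcs of a graph $K$ is *basic* if it is one of the following.

1. A *hub*: all arcs have the same head, or all have the same tail. The empty set is included.
2. A *small cut*: $|F|\le3$, and $F$ consists of all edges between some vertex set $X$ and its complement, directed out of $X$.
3. A *flat pair*: $F=\{(j_1,i_1),(j_2,i_2)\}$ has four distinct ends, and $(i_1,i_2,j_2,j_1)$ is flat.

**Lemma 2.** In a piece, a set of arcs is free if and only if it is basic.

*Proof.* A cycle enters and leaves each vertex at most once, so hubs are free. A cycle that leaves $X$ twice uses at least four edges of the cut, so small cuts are free. Two arcs with four distinct ends lie forward on a cycle exactly when disjoint $i_1$–$j_2$ and $i_2$–$j_1$ paths exist. By (G3), such a pair is free exactly when it is flat.

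Now let $F$ be free in a piece $K$, with $|F|\ge2$. If $K$ is a bond, (F2) makes $F$ a hub. If $K$ is a cycle, (F1) and (F2) make $F$ a small cut. It remains to treat 3-connected $K$.

Suppose two edges $xv,vy$ of $F$ share a vertex $v$. If an edge $e$ of $F$ avoided $v$, Menger's theorem in the 2-connected graph $K-v$ would give two disjoint paths from $\{x,y\}$ to the ends of $e$. Together with $xv$, $vy$, and $e$, they would contradict (F1). Hence all edges of $F$ contain $v$. Any two lie on a cycle, so by (F2) they both enter $v$ or both leave it. Thus $F$ is a hub.

Suppose instead that the edges of $F$ are pairwise disjoint. If $|F|=2$, then $F$ is a flat pair. Otherwise, by (F1) and (G2), any three of them disconnect $K$. Since $K$ is 3-edge-connected, they form a cut.

Two distinct three-edge cuts cannot share two edges, because their symmetric difference would be a two-edge cut. Hence $|F|=3$. Any two edges of $F$ lie on a cycle, which crosses this cut exactly twice. By (F2), they point to the same side, so $F$ is a small cut. ∎

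**Lemma 3.** Let $K$ be the 2-sum of biconnected graphs $K_1,K_2$ along $e$, and let $A_s$ be a set of arcs of $K_s-e$ for $s=1,2$.

(i) $A_s$ is free in $K$ if and only if it is free in $K_s$.

(ii) If both sets are nonempty, $A_1\cup A_2$ is free in $K$ if and only if $e$ has a direction $\vec e$ such that $A_s\cup\{\vec e\}$ is free in $K_s$ for both $s$.

*Proof.* A cycle of $K$ is either a cycle of some $K_s-e$, or the union of two paths between the ends of $e$, one in each $K_s-e$. Both sides contain such a path. Exchanging that path with $e$ proves (i).

Let $O_s$ be the set of directions $(x,y)$ of $e$ such that some path from $x$ to $y$ in $K_s-e$ passes forward through an arc of $A_s$. By biconnectivity, $O_s\ne\emptyset$.

The union $A_1\cup A_2$ is free exactly when each $A_s$ is free and no element of $O_1$ is the reverse of an element of $O_2$. The latter means that $O_1=O_2=\{\vec e\}$ for some $\vec e$. Likewise, $A_s\cup\{\vec e\}$ is free in $K_s$ exactly when $A_s$ is free and the reverse of $\vec e$ is not in $O_s$, that is, $O_s=\{\vec e\}$. This proves (ii). ∎

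Given $F\subseteq E$, call a virtual edge of a block *active* if both sides of its link in the tree (G1) contain arcs of $F$.

**Theorem 3.** A set $F\subseteq E$ is free if and only if it contains no two opposite edges and the following holds in each biconnected block of $H$: the active virtual edges can be directed so that, in every piece, the arcs of $F$ and the active edges together form a basic set.

*Proof.* Blocks can be treated separately. We prove the statement for every tree of pieces, by induction on their number. One piece is Lemma 2. Otherwise, split the tree at a virtual edge $e$, and treat $e$ as an ordinary edge of both halves.

If $e$ is inactive, one half carries no arcs, and Lemma 3(i) applies. If $e$ is active, Lemma 3(ii) applies, and in each half the arc $\vec e$ replaces the nonempty set of arcs of the other half. In both cases every other virtual edge remains active or inactive as before. The induction hypothesis for the two halves completes the proof. ∎

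The hub is the sufficient condition of [3, Corollary 1], shown there to be necessary on the directed ring. The next corollary extends this necessity.

**Corollary 2.** In the static model, let (A1) hold, let $H$ be 3-connected, and let at least four assumptions be nontrivial. The decomposition is correct for every partition if and only if these assumptions are all made by one agent or all made about one agent.

*Proof.* The graph $H$ is a single piece, and a basic set with at least four arcs is a hub. Apply Theorem 2(ii). ∎

The number four is sharp, since the three rungs of a triangular prism, directed alike, form a small cut.

**Theorem 4.** Let $m=|E|$.

(i) Whether a given $F\subseteq E$ is free can be decided in time $O(N+m\alpha(m))$.

(ii) Given weights $c:E\to\mathbb R_{\ge0}$, a free set of maximum weight can be found with $O(N+m^3\alpha(m))$ operations.

*Proof.* (i) Reject if $F$ contains opposite edges. Compute the blocks, their trees, and the active edges in linear time. In each piece, mark the edges of $F$ and the active edges, ignoring directions for the moment.

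By (F2), the direction of one marked edge determines all others in a free orientation. A piece with marked edges thus has either no free orientation or exactly two, which are reverses of each other. By Lemma 2, they can be found by inspecting common ends, by a constant number of graph searches, and by at most two calls to (G3). Reject if some piece has none.

Within a block, the pieces with marked edges form a subtree whose links are the active edges. Start from one arc of $F$ and propagate the forced directions through this subtree. By Theorem 3, $F$ is free exactly when the result agrees with every arc of $F$. The bound follows because the pieces have linear total size.

(ii) Give weight zero to the arcs of $H$ outside $E$, and delete them from the solution at the end. Blocks are independent, and a bridge receives its heavier direction.

In a biconnected block, try each arc $\vec r$ as a member of the solution, and root the tree at the piece containing its edge $r$. For a piece $\nu$, let $p$ be the virtual edge shared with its parent, with $p=r$ at the root. Let $K_\nu$ be the 2-sum of $\nu$ and all its descendants. For each direction $\vec p$, let $\beta_\nu(\vec p)$ be the largest weight of a set $A$ of arcs of $K_\nu-p$ such that $A\cup\{\vec p\}$ is free in $K_\nu$.

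For an edge $e\ne p$ of $\nu$, put $b(\vec e):=\beta_\mu(\vec e)$ if $e$ is shared with a child $\mu$, and $b(\vec e):=c(\vec e)$ otherwise. Then
$$\beta_\nu(\vec p)=\max\Big\{\sum_{\vec e\in B\setminus\{\vec p\}}b(\vec e)\ \Big|\ B\text{ is free in }\nu,\ \vec p\in B\Big\}.\tag{6}$$
For "$\le$", split off the children one at a time by Lemma 3. The remaining side always carries the arc $\vec p$. For "$\ge$", take an optimal set in each child whose virtual edge occurs in $B$. Remove that edge from $B$ if this set is empty, and glue the parts by Lemma 3.

Let $\nu$ have $n$ edges. By Lemma 2 and $b\ge0$, only the following candidates are needed in (6):

- the two maximal hubs containing $\vec p$;
- the $O(n)$ pairs containing $\vec p$, each tested as in (i);
- if $\nu$ is 3-connected, the three-edge cuts containing $p$.

In the last case, a second edge $e$ determines at most one cut, whose third edge is the bridge of $\nu-p-e$. Thus (6) takes $O(n^2\alpha(n))$ operations. Summing over the pieces and the $O(m)$ choices of $\vec r$ gives the bound. The optimum for the block is the largest value of $c(\vec r)+\beta_{\rm root}(\vec r)$, and backtracking recovers the set. ∎

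Suppose each edge has a candidate assumption containing $S_j$, with a nonnegative value, and rejected candidates are replaced by $\mathbb M_j$. In the static model, and also when all delays are positive, at most one $F_t$ is nonempty. In these two cases, accept all noncritical candidates and apply Theorem 4(ii) with weights supported on the critical ones. This gives the most valuable selection that is correct for every partition.

## VI. COALITIONS OF BOUNDED SIZE

Computational limits may allow only coalitions of at most $k$ agents. Call $F\subseteq E$ *$k$-free* if there are no disjoint coalitions $C_1,\dots,C_n$, with $n\ge2$ and each of size at most $k$, such that $F$ has an edge from $C_s$ to $C_{s+1}$ for every $s$ modulo $n$.

Under Assumption 1, Theorem 1 and (5) show that the decomposition is correct for all partitions with this size bound exactly when every $F_t$ is $k$-free.

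**Theorem 5.** Deciding whether a given $F\subseteq E$ is $k$-free takes time $O(N+|E|)$ for $k\le2$. For every fixed $k\ge3$, it is coNP-complete, even if $H$ has maximum degree four.

*Proof.* For $k=1$, the condition is acyclicity of $F$.

*The case $k=2$.* Form a bipartite directed graph $L$ with vertices $i^{\rm in},i^{\rm out}$ for $i\in\mathcal I$. It has an edge $j^{\rm out}\to i^{\rm in}$ for each $(j,i)\in F$, and an edge $i^{\rm in}\to l^{\rm out}$ whenever $l=i$ or $l$ is adjacent to $i$ in $H$. We claim that $F$ is 2-free exactly when $L$ has no directed cycle of length at least four.

A cycle of $n\ge2$ coalitions, in which $C_s$ is entered at $i_s$ and left at $j_s$, gives the cycle $i_1^{\rm in},j_1^{\rm out},\dots,i_n^{\rm in},j_n^{\rm out}$ of $L$.

Conversely, take a shortest cycle of this form with $n\ge2$. The $i_s$ are distinct, and so are the $j_s$. Suppose $i_s=j_r$ with $r\ne s$. Then the edge $i_s^{\rm in}\to j_r^{\rm out}$ closes a shorter cycle. Since $G$ has no loops, $s\ne r+1$ modulo $n$, so this cycle still has length at least four, a contradiction. The sets $\{i_s,j_s\}$ are therefore disjoint coalitions, which proves the claim.

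A directed graph has no cycle longer than two exactly when each strong component is a tree with all edges present in both directions. Indeed, an edge of a strong component without its reverse lies on a longer cycle, and an undirected cycle of two-way edges is also a directed one. This condition is testable in linear time.

*The case $k\ge3$.* A cycle of coalitions certifies failure, so the problem is in coNP.

Suppose $E$ has no opposite edges. Call a traversed cycle of $H$ *bad* if it has at least two forward arcs of $F$, and at most $k-1$ edges lie between any two successive ones. Then $F$ fails to be $k$-free exactly when a bad cycle exists. In one direction, join the entry and exit of each coalition by a path inside it. In the other, delete the forward arcs and take the remaining paths as coalitions.

We reduce from 3-SAT, using a clause layout as in the forbidden-pairs problem [20]. Two occurrences of literals *conflict* if they are complementary and lie in different clauses. The formula is satisfiable exactly when one occurrence can be chosen from each clause without conflicts. Build the graph from the following parts.

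- Each clause $q$ has an arc $(z_q,z'_q)\in F$.
- Each conflicting pair has a *switch*, with vertices $x,h,y$ and arcs $(x,h),(y,h)\in F$. One occurrence has entry $x$ and exit $y$. The other has entry $y$ and exit $x$.
- A *wire* is a directed path of $k+1$ edges with new inner vertices. Only its second edge belongs to $F$.
- Each occurrence in clause $q$ has a *track* from $z'_q$ to $z_{q+1}$, with clauses indexed cyclically. The track crosses all switches of that occurrence, from entry to exit, and its successive parts are connected by wires.

The graph has polynomial size, no opposite edges, and maximum degree four.

Given a choice without conflicts, the chosen tracks and the clause arcs form a cycle. The gap after a forward arc has length $k-1$ in a wire, $1$ after a clause arc, and $2$ after the first arc of a switch. Since $k\ge3$, the cycle is bad.

Conversely, consider a bad cycle. The edges outside the wires form a forest, and inner vertices of wires have degree two, so the cycle contains a whole wire. It cannot traverse a wire backward, because that would give $k+1$ consecutive edges without a forward arc. After traversing a wire forward, it must immediately take a forward arc.

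At $z_q$, this is the clause arc, after which the cycle starts a track. At the entry of a switch, it is the arc to $h$. The cycle then reaches the exit and must take the wire that starts there, which belongs to the same track.

The cycle therefore follows one complete track for each clause. It visits no vertex twice, so no two of these tracks share a switch. The chosen occurrences do not conflict, and the formula is satisfiable. ∎

The hardness applies to contracts already in the static model. Take $\mathbb M_j=\{0,1\}$ and $S_j=\{0\}$, and let $W_j^i=S_j$ on $F$ and $W_j^i=\mathbb M_j$ elsewhere. Then $F_0=F$.

## VII. EXAMPLES

*The ring of tanks.* In the twelve-agent network of [3], the horizon is finite and an input first affects a neighbor's state one step later. Fix the initial state and put $w_i[t]=(u_i[t],x_i[t])$, omitting the input at time $T$. Any state-feedback controller that meets its contract and always respects its input constraints is then an implementation with all $\delta_j=1$.

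The criterion of [3] admits one nontrivial assumption on this ring. Corollary 1 admits all twelve under every partition, provided (A1) holds. Whether each coalition has a controller meeting its contract remains a separate feasibility question.

*Circularity without delay.* Take two mutually coupled agents with $T=1$, zero delays, $\mathbb M_i=\{0,1\}^2$, and $S_i=\{(0,0)\}$. Agent 2 assumes $w_1[0]=0$, and agent 1 assumes $w_2[1]=0$. The assumptions are circular, and algebraic loops are allowed. Nevertheless, $F_0=\{(1,2)\}$ and $F_1=\{(2,1)\}$ are free, so the decomposition is correct for every partition.

*A ladder.* Let $H$ consist of two paths $a_1\cdots a_n$ and $b_1\cdots b_n$, joined by rungs $(a_l,b_l)\in E$. Every cycle contains exactly two rungs and passes through them in opposite directions. All $N/2$ rungs therefore form a free set, whereas a hub has at most three arcs. Restricting the design to hubs can thus lose a factor of order $N$ against Theorem 4(ii), even in the static model.

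## VIII. CONCLUSION

We characterized correctness of contract decompositions over all causal implementations, for one partition and for every partition. The theorems of [3] are the static case. Under Assumption 1, correctness for every partition means that each critical edge set is assembled from hubs, small cuts, and flat pairs. Such sets can be recognized and optimized efficiently, while a fixed bound of three or more on the coalition size makes recognition coNP-complete.

Two questions remain open here: formulas that couple several agents, and optimal selection of assumptions when several of the sets $F_t$ are nonempty.
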